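\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CD}{C_{\mathcal{D}}}
\newcommand{\ML}{\operatorname{ML}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Analysis of Unbiased Simulation for\\ Optimizing Stochastic Function Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Blanchet, Goldfarb, Iyengar, Li and Zhou that SVRG with unbiased multilevel gradients converges linearly on strongly convex stochastic compositions. The hard step is to show that the simulated gradient is Lipschitz in mean square. We observe that the difference of two coupled gradients is itself a multilevel estimator. The elementary variance bound for such estimators, applied in a weighted norm, is then the required inequality. No covering argument or concentration inequality is needed. A single estimate for one epoch yields the convergence theorems for both SVRG and SCSG.
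\end{abstract}

\section{Introduction}

\subsection{Motivation}

Many learning problems have an objective in which an expectation sits inside a nonlinear function:
\begin{equation}\label{prob}
\min_{x\in\R^p}F(x),\qquad F(x)\triangleq \E_v f_v(\E_w g_w(x)).
\end{equation}
Replacing the inner expectation by a sample mean biases the gradient. Blanchet, Goldfarb, Iyengar, Li and Zhou \cite{BGILZ} remove the bias by randomizing the sample size, and prove that SVRG run with the resulting gradient $W(x,v)$ converges linearly. Most of their work goes into the inequality
\begin{equation}\label{msl}
\E\|W(x,v)-W(\tilde x,v)\|^2\le \CD\|x-\tilde x\|^2 .
\end{equation}

Their proof of \eqref{msl} applies the mean value theorem to each coordinate of $W$ and expands the resulting derivatives around population means. The intermediate points depend on the sample, so a fourth moment bound for a supremum over the whole domain is needed. They obtain it from an $\epsilon$-net and Hoeffding's inequality. We show that these steps can all be omitted.

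\subsection{Contributions}

Our main contribution is to deduce \eqref{msl} from the same lemma that shows $W$ has finite variance. We apply that lemma to the pair of samples at $x$ and $\tilde x$, in a norm that magnifies their difference by $1/\|x-\tilde x\|$. Only these two points enter the argument, and $W$ is never differentiated in $x$. As a result we need no second derivatives of $g_w$. The constant in \cite{BGILZ} involves $(2\operatorname{diam}\D)^p$, where $\D$ is the domain, while ours depends only on the regularity bounds and the parameters of the estimator.

We also treat SVRG and SCSG in one calculation. Theorems 1--3 and Corollaries 1--2 below are the results with the same numbers in \cite{BGILZ}, for the same algorithms, parameter ranges and contraction factors.

\subsection{Related works}

Methods for \eqref{prob} with biased gradients were developed in \cite{WFL}, and variance reduced versions in \cite{LWL,LLHT}. The estimator $W$ is an instance of the construction of Blanchet and Glynn \cite{BG}, which combines multilevel Monte Carlo \cite{Giles} with the randomization of \cite{McL,RG}. Our Lemma \ref{ml} is their variance argument in the bounded case. The comparison of the two half samples that we use in it appears in \cite[Theorem 1]{BGP}; see also \cite{GS}. Multilevel gradients for nested problems are studied further in \cite{HCH,HWCH}, and unbiased ones with finite variance in \cite{GK,SHK}. We know of no proof of \eqref{msl} for $W$ other than that of \cite{BGILZ}, although we have not compared with the full texts of \cite{HCH,HWCH,GK}.

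The difference of squares in \eqref{hess} is familiar from multi-index Monte Carlo for nested expectations \cite[Section 9]{Giles}. Lemma \ref{epoch} follows the telescoping argument of Johnson and Zhang \cite{JZ}, as does \cite{BGILZ}, and absorbs the error in the reference gradient by Young's inequality, as in \cite{BGILZ,LLHT}. SCSG is due to Lei and Jordan \cite{LJ}. What we add is the reduction of \eqref{msl} to Lemma \ref{ml}. No result from these papers is used without proof.

\subsection{Organization}

Section 2 describes the problem and the algorithms. Section 3 gives two examples that explain the convexity hypothesis. Section 4 contains the assumptions and the proofs.

\section{Problem Description and Algorithms}

\subsection{Problem description}

In \eqref{prob}, the indices $v\in\Omega_v$ and $w\in\Omega_w$ are random, $f_v$ is a real function of $d$ variables, and $g_w:\R^p\to\R^d$ has Jacobian $\nabla g_w$. Put
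\[
U_w(x)=(\nabla g_w(x),\,g_w(x))\in\R^{d\times p}\times\R^d,
\qquad G_v(S,T)=S^\top\nabla f_v(T).
\]
As in \cite{BGILZ}, the objective is differentiable with gradient given by the chain rule,
\begin{equation}\label{chain}
\nabla F(x)=\E_v\,G_v(\E_wU_w(x)).
\end{equation}
Vectors and pairs $(S,T)$ carry the Euclidean norm of their entries, and multilinear maps carry the operator norm. We write $\phi''(u)[z,z']$ for a second derivative, and $\Var Y=\E\|Y-\E Y\|^2$.

\subsection{Unbiased stochastic gradient simulation}

Fix an integer $n_0\ge0$ and a rate $1<\gamma<2$. Let $N$ be independent of all samples, with
\[
\mathbb{P}(N=k)=q_k\triangleq(1-2^{-\gamma})2^{-\gamma k},\qquad k\ge0 .
\]

\begin{definition}
For an i.i.d.\ sequence $X=(X_i)_{i\ge1}$ in a vector space, let $\bar X_n$ be the mean of $X_1,\dots,X_n$ and $\tilde X_n$ the mean of $X_{n+1},\dots,X_{2n}$. For an $\R^p$-valued map $\phi$, set
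\begin{equation}\label{def}
\Delta_n=\phi(\bar X_{2n})-\frac{\phi(\bar X_n)+\phi(\tilde X_n)}2,
\qquad
\ML(\phi,X)=\phi(\bar X_{2^{n_0}})+\frac{\Delta_{2^{n_0+N}}}{q_N}.
\end{equation}
\end{definition}

With $w_1,w_2,\dots$ independent copies of $w$, the simulated gradient of \cite[Algorithm 1]{BGILZ} is
\[
W(x,v)=\ML\big(G_v,\,(U_{w_i}(x))_{i\ge1}\big).
\]
In a difference $W(x,v)-W(\tilde x,v)$, both terms use the same $N$ and the same $w_i$, as in \cite[Algorithm 3]{BGILZ}.

\subsection{Optimization algorithms}

Algorithm \ref{alg} restates Algorithms 4 and 5 of \cite{BGILZ} with their option II, which is the option analyzed there. The two methods differ only in the reference gradient $\tilde h$. Simulated SVRG uses $\tilde h(x)=\nabla F(x)$. Simulated SCSG draws $B$ independent copies $v^1,\dots,v^B$ of $v$ and uses
\begin{equation}\label{batch}
\tilde h(x)=\frac1B\sum_{i=1}^B\frac1K\sum_{k=1}^K W_{ik}(x,v^i),
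\end{equation}
where each $W_{ik}$ is a fresh simulation of $W$.

\begin{algorithm}[H]
\caption{Simulated SVRG and Simulated SCSG}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} starting point $\tilde x_0$, step size $\lambda>0$, epoch length $M$.
\FOR{$s=1,2,\dots$}
\STATE Set $x_0=\tilde x=\tilde x_{s-1}$ and compute $\tilde h=\tilde h(\tilde x)$.
\FOR{$t=1,\dots,M$}
\STATE With fresh $v$, $N$ and $(w_i)$, set $\nu_t=W(x_{t-1},v)-W(\tilde x,v)+\tilde h$ and $x_t=x_{t-1}-\lambda\nu_t$.
\ENDFOR
\STATE Set $\tilde x_s=x_t$ for an independent uniform $t\in\{0,\dots,M-1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Examples}

Assumption 2 of \cite{BGILZ} is worded as strong convexity of each $f_v$, whereas the proofs there invoke strong convexity of $F$. The following examples show that the second reading is the right one.

\subsection{Conditional random fields}

Consider the conditional random field of \cite[Section 3.1]{BGILZ} with a ridge penalty. Observation $i\le n$ has a label $y_i$ in a finite set and a feature map $\psi_i$. Let $v$ be a uniform observation and $w$ a uniform label, and take
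\[
g_w(x)=\big(x,\,(e^{x^\top\psi_i(w)})_{i\le n}\big),\qquad
f_i(x,t)=\log t_i-x^\top\psi_i(y_i)+\tfrac\mu2\|x\|^2 .
\]
Here $F$ is $\mu$-strongly convex, although no $f_i$ is convex. For $x$ in a ball the $t_i$ stay bounded away from zero, so the smoothness assumption of Section 4 holds.

\subsection{A strongly convex outer function}

Let $f(y)=y^2/2$ and $g(x)=x^2-1$, with no randomness. If the algorithm starts at $0$, it stays there, and $F(0)=1/2>0=F(1)$. Thus strong convexity of the outer function alone does not give convergence.

\section{Theory}

\subsection{Definitions and Assumptions}

\begin{assumption}
The iterates lie in a compact set $\D$.
\end{assumption}

\begin{assumption}
$F$ has a global minimizer $x_\star\in\D$ and is $\mu$-strongly convex on $\D$, that is,
$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for $x,y\in\D$.
\end{assumption}

\begin{assumption}
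There are finite constants $\ell$ and $l_f$ with the following properties. On $\D$, every $U_w$ is bounded by $\ell$ and $\ell$-Lipschitz. On the closed convex hull of $\{g_w(x):x\in\D,\ w\in\Omega_w\}$, the first three derivatives of every $f_v$ are bounded by $l_f$ and $l_f$-Lipschitz.
\end{assumption}

\noindent\textbf{Remark}: Assumption 3 collects the bounds supplied by Assumption 3 and Definition 2 of \cite{BGILZ}, without the conditions on $\nabla^2g_w$. The convex hull is implicit there, since $f_v$ is evaluated at sample means. So are the inclusion $x_\star\in\D$ and the positivity of the denominators in Theorems \ref{svrg} and \ref{scsg}. If $\D$ is convex and contains $\tilde x_0$, Assumption 1 can be enforced by projecting each step onto $\D$. Our proofs still apply, because projection does not increase the distance to $x_\star$.

\begin{definition}
Let $\mathcal U$ be the closed convex hull of $\{U_w(x):x\in\D,\ w\in\Omega_w\}$, and set
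\[
A=(\ell+3)\,l_f,\qquad
\kappa=\Big(\sum_{k\ge0}\frac{4^{-(n_0+k)}}{q_k}\Big)^{1/2}.
\]
The series converges because $\gamma<2$.
\end{definition}

By the product rule,
\[
G_v''(S,T)[(P,t),(P',t')]=P^\top\nabla^2f_v(T)t'+P'^\top\nabla^2f_v(T)t+S^\top\nabla^3f_v(T)[t,t'] .
\]
Since $\|S\|\le\ell$ on $\mathcal U$, Assumption 3 shows that
\begin{equation}\label{G}
G_v\text{ and }G_v''\text{ are bounded by $A$ and $A$-Lipschitz on }\mathcal U .
\end{equation}

The next lemma is the only fact about multilevel simulation that we need.

\begin{Lemma}\label{ml}
Let the $X_i$ take values in a closed convex subset $\mathcal C$ of the ball $\{\|u\|\le r\}$ in a finite dimensional inner product space. Let $\phi$ be twice continuously differentiable on $\mathcal C$, with $\|\phi(u)\|\le a$ and $\|\phi''(u)[z,z]\|\le b$ for all $u\in\mathcal C$ and all unit vectors $z$. Then
\[
\E\ML(\phi,X)=\phi(\E X_1)\qquad\text{and}\qquad
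\big(\E\|\ML(\phi,X)\|^2\big)^{1/2}\le a+\kappa br^2 .
\]
\end{Lemma}

\begin{proof}
Fix $n$. The vectors $\xi_i=(X_i-X_{n+i})/2$, $i\le n$, are independent, centered and of norm at most $r$. If $\bar\xi$ is their mean, then $\bar X_n$ and $\tilde X_n$ equal $\bar X_{2n}\pm\bar\xi$. In Taylor's formula at $\bar X_{2n}$ the linear terms cancel, so $\|\Delta_n\|\le b\|\bar\xi\|^2/2$. Moreover
\[
\E\|\bar\xi\|^4=n^{-4}\sum_{i,j,k,l}\E\big[\langle\xi_i,\xi_j\rangle\langle\xi_k,\xi_l\rangle\big]\le 3r^4/n^2,
\]
because a term vanishes unless its indices form two equal pairs. Hence $\E\|\Delta_n\|^2\le b^2r^4/n^2$, and
\[
\E\Big\|\frac{\Delta_{2^{n_0+N}}}{q_N}\Big\|^2=\sum_{k\ge0}\frac{\E\|\Delta_{2^{n_0+k}}\|^2}{q_k}\le(\kappa br^2)^2 .
\]
The triangle inequality in $L^2$ gives the second claim.

In particular the estimator is integrable, and we may compute its mean by conditioning on $N$. Since $\E\Delta_n=\E\phi(\bar X_{2n})-\E\phi(\bar X_n)$, the mean telescopes to $\lim_k\E\phi(\bar X_{2^k})$. This is $\phi(\E X_1)$ by the law of large numbers and bounded convergence.
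\end{proof}

\subsection{Properties of the Simulated Gradient}

This subsection and the next use only Assumption 3.

\begin{Proposition}\label{basic}
For $x\in\D$ and fixed $v$, the vector $W(x,v)$ has mean $G_v(\E_wU_w(x))$ and second moment at most $\CD'\triangleq A^2(1+\kappa\ell^2)^2$. For random $v$ it is therefore an unbiased estimator of $\nabla F(x)$ with finite variance. The expected number of samples it uses is finite.
\end{Proposition}

\begin{proof}
Apply Lemma \ref{ml} with $\phi=G_v$, $\mathcal C=\mathcal U$, $r=\ell$ and $a=b=A$, and then use \eqref{chain}. The expected number of samples is $\sum_kq_k2^{n_0+k+1}$, which is finite because $\gamma>1$.
\end{proof}

\subsection{Properties of the Variance Reduced Simulated Gradient}

The estimator \eqref{def} does not depend on the inner product of the space in which the $X_i$ lie. We are therefore free to choose that inner product when we apply Lemma \ref{ml}.

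\begin{Theorem}\label{lip}
There is a finite constant $\CD$ such that, for all $v\in\Omega_v$ and $x,\tilde x\in\D$,
\[
\E\|W(x,v)-W(\tilde x,v)\|^2\le\CD\|x-\tilde x\|^2 .
\]
One may take $\CD=A^2\ell^2\big(1+3\kappa\ell(\ell+2)\big)^2$.
\end{Theorem}

\begin{proof}
We may assume $\delta\triangleq\|x-\tilde x\|>0$. Directly from \eqref{def},
\[
W(x,v)-W(\tilde x,v)=\ML(\phi,X),\qquad
\phi(u,\tilde u)=G_v(u)-G_v(\tilde u),\qquad X_i=(U_{w_i}(x),U_{w_i}(\tilde x)).
\]
Give the space of pairs the inner product whose norm is
\[
\|(u,\tilde u)\|_\delta^2=\|u\|^2+\|\tilde u\|^2+\delta^{-2}\|u-\tilde u\|^2 .
\]
The $X_i$ lie in the closed convex set $\mathcal C=\{(u,\tilde u)\in\mathcal U\times\mathcal U:\|u-\tilde u\|\le\ell\delta\}$. On this set $\|(u,\tilde u)\|_\delta^2\le3\ell^2$, and $\|\phi\|\le A\ell\delta$ by \eqref{G}. A unit vector $(z,\tilde z)$ satisfies $\|z\|,\|\tilde z\|\le1$ and $\|z-\tilde z\|\le\delta$. The second derivative of $\phi$ in this direction is
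\begin{equation}\label{hess}
G_v''(u)[z,z]-G_v''(\tilde u)[\tilde z,\tilde z]
=\big(G_v''(u)-G_v''(\tilde u)\big)[z,z]+G_v''(\tilde u)[z-\tilde z,\,z+\tilde z],
\end{equation}
which by \eqref{G} has norm at most $A\ell\delta+2A\delta$ on $\mathcal C$. Now apply Lemma \ref{ml} with $r^2=3\ell^2$, $a=A\ell\delta$ and $b=A(\ell+2)\delta$.
\end{proof}

\subsection{Properties of the Simulated SVRG Algorithm}

From now on Assumptions 1--3 hold, and $\CD$ is \emph{any} constant for which the inequality of Theorem \ref{lip} is true. Write $R(x)=F(x)-F(x_\star)$. Since $\nabla F(x_\star)=0$, Assumption 2 gives, for $x\in\D$,
\begin{equation}\label{sc}
\|x-x_\star\|^2\le\tfrac2\mu R(x),\qquad
\langle\nabla F(x),x-x_\star\rangle\ge R(x)+\tfrac\mu2\|x-x_\star\|^2 .
\end{equation}

\begin{Lemma}\label{epoch}
Suppose $\theta\triangleq4\CD\lambda/\mu<1$. Condition on everything up to the computation of $\tilde h$ in epoch $s$, and put $e=\tilde h-\nabla F(\tilde x_{s-1})$. Then
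\[
\E R(\tilde x_s)\le\alpha_0R(\tilde x_{s-1})+\frac{\lambda+\frac1{2\mu}}{1-\theta}\|e\|^2,
\qquad \alpha_0\triangleq\frac1{1-\theta}\Big(\frac1{\mu\lambda M}+\frac\theta2\Big).
\]
\end{Lemma}

\begin{proof}
Write $\tilde x=\tilde x_{s-1}$ and $x=x_{t-1}$, and condition also on the steps before step $t$. By Proposition \ref{basic}, $\E\nu_t=\nabla F(x)+e$. So \eqref{sc} gives
\[
\langle\E\nu_t,x-x_\star\rangle\ge R(x)+\tfrac\mu2\|x-x_\star\|^2-\|e\|\,\|x-x_\star\|\ge R(x)-\tfrac1{2\mu}\|e\|^2 .
\]
By Theorem \ref{lip}, $\Var\nu_t\le\CD\|x-\tilde x\|^2$ and
$\|\nabla F(x)\|^2=\|\E[W(x,v)-W(x_\star,v)]\|^2\le\CD\|x-x_\star\|^2$. Therefore
\begin{align*}
\E\|\nu_t\|^2=\|\nabla F(x)+e\|^2+\Var\nu_t
&\le4\CD\|x-x_\star\|^2+2\CD\|\tilde x-x_\star\|^2+2\|e\|^2\\
&\le\tfrac\theta\lambda\big(2R(x)+R(\tilde x)\big)+2\|e\|^2 .
\end{align*}
Inserting both bounds into the expansion of $\|x-\lambda\nu_t-x_\star\|^2$, we get
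\[
\E\|x_t-x_\star\|^2\le\|x-x_\star\|^2-2\lambda(1-\theta)R(x)+\lambda\theta R(\tilde x)+2\lambda\big(\lambda+\tfrac1{2\mu}\big)\|e\|^2 .
\]
Take expectations over the earlier steps of the epoch and sum over $t=1,\dots,M$. The squared distances telescope, $\|x_0-x_\star\|^2\le\frac2\mu R(\tilde x)$, and $\sum_t\E R(x_{t-1})=M\,\E R(\tilde x_s)$. Dividing by $2\lambda(1-\theta)M$ gives the claim.
\end{proof}

In \cite{BGILZ}, the number $L$ in the next two theorems is a Lipschitz constant for the gradient. Here it may be any nonnegative number, including $0$.

\begin{Theorem}\label{svrg}
Let $4\CD\lambda<\mu$ and
\[
\alpha=\frac1{\mu(1-\frac4\mu\CD\lambda)\lambda M}+\frac{(\frac4\mu\CD+2L)\lambda}{1-\frac4\mu\CD\lambda}<1 .
\]
Then Simulated SVRG satisfies $\E F(\tilde x_s)\le F(x_\star)+\alpha^s[F(\tilde x_0)-F(x_\star)]$ for all $s\ge0$.
\end{Theorem}

\begin{proof}
Iterate Lemma \ref{epoch} with $e=0$, and note that $\alpha_0\le\alpha$.
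\end{proof}

\begin{Corollary}
In the setting of Theorem \ref{svrg}, let $\alpha<\rho<1$. Then $\|\tilde x_s-x_\star\|^2=o(\rho^s)$ almost surely.
\end{Corollary}

\begin{proof}
The nonnegative series $\sum_s\rho^{-s}R(\tilde x_s)$ has finite mean, so its terms tend to $0$ almost surely. Now use \eqref{sc}.
\end{proof}

\subsection{Properties of the Simulated SCSG Algorithm}

The reference gradient \eqref{batch} is the mean of $B$ independent copies of its inner average. By Proposition \ref{basic} and the law of total variance,
\[
\E\tilde h(x)=\nabla F(x),\qquad \Var\tilde h(x)\le\frac1B\Big(A^2+\frac{\CD'}K\Big),\qquad x\in\D .
\]
The variance condition in the next theorem therefore holds once $B$ is large enough.

\begin{Theorem}\label{scsg}
Let $\epsilon>0$ and $8\CD\lambda<\mu$. Suppose that
\[
\alpha=\frac2{\mu(1-\frac8\mu\CD\lambda)\lambda M}+\frac{(\frac8\mu\CD+8L)\lambda}{1-\frac8\mu\CD\lambda}<1
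\qquad\text{and}\qquad
\frac{4(\lambda+\frac1{2\mu})}{1-\frac8\mu\CD\lambda}\Var\tilde h(x)<\epsilon
\]
at every reference point $x$. Then Simulated SCSG satisfies
\[
\E[F(\tilde x_s)-F(x_\star)]\le\alpha^s[F(\tilde x_0)-F(x_\star)]+\frac\epsilon{1-\alpha}.
\]
\end{Theorem}

\begin{proof}
Average Lemma \ref{epoch} over $\tilde h$, which turns $\|e\|^2$ into the variance of $\tilde h$ at the reference point. Since $\alpha_0\le\alpha$, we obtain
\begin{equation}\label{drift}
\E[R(\tilde x_s)\mid\tilde x_0,\dots,\tilde x_{s-1}]\le\alpha R(\tilde x_{s-1})+\epsilon .
\end{equation}
Take expectations and iterate.
\end{proof}

\begin{Corollary}
In the setting of Theorem \ref{scsg}, $\inf_s[F(\tilde x_s)-F(x_\star)]\le\epsilon/(1-\alpha)$ almost surely.
\end{Corollary}

\begin{proof}
Fix $c>\epsilon/(1-\alpha)$, and let $\tau$ be the first $s$ with $R(\tilde x_s)\le c$. By \eqref{drift}, each epoch started before time $\tau$ lowers $R$ in conditional mean by at least $\eta=(1-\alpha)c-\epsilon>0$. Hence $0\le\E R(\tilde x_{s\wedge\tau})\le R(\tilde x_0)-\eta\,\E[s\wedge\tau]$ for every $s$, and so $\tau<\infty$ almost surely. Let $c$ decrease to $\epsilon/(1-\alpha)$ along a sequence.
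\end{proof}

\begin{thebibliography}{99}

\bibitem{BGILZ} J.~Blanchet, D.~Goldfarb, G.~Iyengar, F.~Li and C.~Zhou. Unbiased simulation for optimizing stochastic function compositions. arXiv:1711.07564, 2017.

\bibitem{WFL} M.~Wang, E.~X.~Fang and H.~Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. \emph{Mathematical Programming}, 161:419--449, 2017.

\bibitem{LWL} X.~Lian, M.~Wang and J.~Liu. Finite-sum composition optimization via variance reduced gradient descent. In \emph{AISTATS}, 2017.

\bibitem{LLHT} L.~Liu, J.~Liu, C.-J.~Hsieh and D.~Tao. Stochastically controlled stochastic gradient for the convex and non-convex composition problem. arXiv:1809.02505, 2018.

\bibitem{BG} J.~H.~Blanchet and P.~W.~Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Winter Simulation Conference}, 2015.

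\bibitem{Giles} M.~B.~Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica}, 24:259--328, 2015.

\bibitem{McL} D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17:301--315, 2011.

\bibitem{RG} C.-H.~Rhee and P.~W.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63:1026--1043, 2015.

\bibitem{BGP} J.~H.~Blanchet, P.~W.~Glynn and Y.~Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

\bibitem{GS} M.~B.~Giles and L.~Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without L\'evy area simulation. \emph{Annals of Applied Probability}, 24:1585--1620, 2014.

\bibitem{HCH} Y.~Hu, X.~Chen and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. In \emph{NeurIPS}, 2021.

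\bibitem{HWCH} Y.~Hu, J.~Wang, X.~Chen and N.~He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.

\bibitem{GK} T.~Goda and W.~Kitade. Constructing unbiased gradient estimators with finite variance for conditional stochastic optimization. arXiv:2206.01991, 2022.

\bibitem{SHK} B.~\c{S}en, Y.~Hu and D.~Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.

\bibitem{LJ} L.~Lei and M.~I.~Jordan. Less than a single pass: stochastically controlled stochastic gradient. In \emph{AISTATS}, 2017.

\end{thebibliography}
\end{document}
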